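# Audited Self-Play: Learning Markov Games at the Optimal Exponent without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that combine tree search with a learned value function must decide which states to train on. The end-to-end value bound for Simultaneous AlphaZero draws these states from a fixed distribution. It needs a coverage condition that restricts the discount factor, and it leaves the search budget unquantified. We introduce *audited self-play*, a search-and-regression method for deterministic two-player zero-sum Markov games. Its end-to-end bound needs no coverage, applies to every discount $\gamma<1$, and has an explicit budget.

Let $M$ be the larger of the two players' action counts and let $p_*=\log M/\log(1/\gamma)$. If a class of $2^\kappa$ functions contains the minimax value, the method reaches $L_p$ error $\epsilon$ with $\kappa\,\epsilon^{-\max(p,p_*)-o(1)}$ simulator queries. We prove that no learner has a smaller exponent. We also prove that fixed-distribution training at any fixed search depth pays for the number of *joint* actions in place of $M$, even under the best possible coverage. For equal action counts and $\gamma$ near one, self-play therefore halves the exponent.

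## 1 Introduction

An agent facing an adversary must evaluate states that good play never reaches, because the adversary is free to deviate. It need not evaluate all of them. A pair of strategies is certified by checking what happens when *one* player deviates. The difficulty is that the agent cannot identify these states until it has found good strategies, and finding good strategies requires accurate values.

AlphaZero (Silver et al. 2017) addresses this circularity by alternating search and regression on states generated by its own play. Becker and Sunberg (2025) extend the approach to simultaneous moves. Their main guarantee, Theorem 2 of that paper, concerns a variant called SM-AZ-$\mu$ that samples from a fixed distribution $\mu$. They name fixed-distribution sampling and asymptotic search as the limitations of their theory. Their coverage condition is a further limitation: with squared loss and three actions per player, it cannot hold unless $\gamma<1/3$ (Section 2.2).

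**Contributions.** We introduce SM-AZ-Audit, which generates its training states by playing its search strategies against a randomly deviating opponent. Its guarantees have none of these three limitations.

- Theorem 1 is an end-to-end value bound of the same form as that of Becker and Sunberg. It holds for every $\mu$, and its contraction factor involves the branching of only one player.
- Theorem 2 turns it into a query bound. The only requirement on the regression class is that it approximate the minimax value.
- Theorem 3 shows that the resulting exponent is optimal, and that fixed-distribution training has a strictly worse exponent when $\gamma$ is close to one and both players have a choice of action.

We also derive guarantees for equilibrium strategies, strategy priors and turn-taking games.

## 2 Background

We consider a discounted two-player zero-sum Markov game. It has a measurable state space $\mathcal S$, finite action sets $\mathcal A_i(s)$, a deterministic transition map $f$, and a discount $\gamma\in(0,1)$. Player 1 maximizes the reward $r$, which we normalize to $[0,1-\gamma]$. All maps and selections are taken to be measurable. The Shapley operator is

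$$(\mathcal TV)(s)=\operatorname{val}\big[r(s,a^1,a^2)+\gamma V(f(s,a^1,a^2))\big]_{a^1,a^2},$$

and its fixed point $V^*:\mathcal S\to[0,1]$ is the minimax value (Shapley 1953). The NashConv of a strategy pair is the sum of the two players' gains from best responding. We write $\|g\|_{p,\nu}=(\int|g|^p\,d\nu)^{1/p}$.

The learner can sample from a distribution $\mu$. It can also *query* any state it has seen, with any joint action, to obtain $r$ and $f$. It fits functions from a class $\mathcal F$ of at most $2^\kappa$ maps $\mathcal S\to[0,1]$. A bound of $\kappa$ on prefix description length defines such a class.

We measure branching by known constants $M>1$ and $c_0\ge1$ such that, for each player $i$ and every path $s_0,s_1,\dots$,

$$\prod_{t<d}|\mathcal A_i(s_t)|\le c_0M^d\qquad\text{for all }d\ge 1. \tag{1}$$

For fixed action sets of sizes $A$ and $B$, we take $M=\max(A,B)$ and $c_0=1$. For alternating play with $b$ moves, we take $M=c_0=\sqrt b$. Define

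$$p_*=\frac{\log M}{\log(1/\gamma)},\qquad\text{and, for fixed action sets,}\qquad p_\times=\frac{\log(AB)}{\log(1/\gamma)}.$$

### 2.1 Finite-Depth Search

Fix a depth $D\ge1$ and put $G=\lceil c_0M^D\rceil$. A root $s$ and a frontier function $W:\mathcal S\to[0,1]$ define a finite game. Its payoff under behavior strategies $x,y$ is

$$J_W(x,y)=\mathbb E_{x,y}\Big[\sum_{t<D}\gamma^tr_t+\gamma^DW(s_D)\Big].$$

Let $P_s^{x,y}$ be the law of $s_D$, and let $\mathrm u$ denote uniform play. Under $(\mathrm u,\mathrm u)$, every history of length at most $D$ has probability at least $G^{-2}$. Expanding the whole tree therefore takes at most $DG^2$ queries.

The procedure $\mathrm{Search}(s,W)$ returns strategies $x,y$ and the value $v=J_W(x,y)$, where

$$\max_{x'}J_W(x',y)-\min_{y'}J_W(x,y')\le\varepsilon_{\rm mg}. \tag{2}$$

Any solver may be used on the expanded tree, including regret matching. Backward induction with one linear program per node gives $\varepsilon_{\rm mg}=0$.

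### 2.2 Simultaneous AlphaZero

At iteration $k$, SM-AZ-$\mu$ draws $n$ roots from $\mu$, forms search targets $Y_k\approx\mathcal T^DV_k$, and fits $V_{k+1}$ to them. For a joint-action path $\tau$ of length $D$, let $h_\tau$ be the density, with respect to $\mu$, of the state reached along $\tau$ from a $\mu$-distributed root. Becker and Sunberg assume that these densities exist and that

$$\rho_\mu:=\gamma^D\Lambda^{1/p}<1,\qquad \Lambda:=\Big\|\sum_\tau h_\tau\Big\|_{\infty,\mu}.$$

They also assume that every search has run long enough to have value error at most $\varepsilon_{\rm mg}$, and that every fit has empirical $p$-th power loss at most $\overline{\mathcal L}$. In our normalization, their theorem gives, with probability at least $1-\delta$,

$$\|V_K-V^*\|_{p,\mu}\le\rho_\mu^K+\frac{1-\rho_\mu^K}{1-\rho_\mu}\bigg(\varepsilon_{\rm mg}+\Big[\overline{\mathcal L}+\sqrt{\tfrac{\kappa\log2+\log(K/\delta)}{2n}}\Big]^{1/p}\bigg). \tag{3}$$

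Each $h_\tau$ integrates to one, so $\Lambda\ge(AB)^D$. The condition $\rho_\mu<1$ thus forces $\gamma<(AB)^{-1/p}$, or equivalently $p>p_\times$, whatever $\mu$ and $D$ are.

## 3 Related Work

Munos and Szepesvári (2008) bound the $L_p$ error of fitted value iteration under concentrability, and Perolat et al. (2015) analyze error propagation in Markov games. Cui and Du (2022) identify coverage of unilateral deviations from equilibrium as the appropriate offline condition. Chen et al. (2026) obtain fast rates under such coverage for regularized games with a Bellman-complete class. The saddle-point comparison in our Lemma 1 is standard in this literature. These works assume that a covering distribution is supplied, whereas we must construct one without knowing the equilibrium.

Shah et al. (2020) analyze search and supervised learning in turn-taking games. We use their idea that a strong search step can absorb a constant factor lost in fitting. Their analysis requires exploration of the whole state space and generalization in the supremum norm.

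Jin, Liu, and Yu (2022) train against an exploiter, assuming completeness and a small Bellman–Eluder dimension. Mhammedi, Foster, and Rakhlin (2024) use resets and recursive value search in single-agent problems under realizability and coverability conditions. In a deterministic game, coverability at depth $t$ can be as large as $(AB)^t$, which is the growth we avoid.

For turn-taking trees of depth $H$, alpha-beta with perfect move ordering examines about $b^{H/2}$ leaves (Knuth and Moore 1975). Without side information this is unattainable. For $b=2$, randomized algorithms need about $1.686^H$ leaves (Saks and Wigderson 1986; Santha 1995). For Boolean problems, the halving argument of Hegedüs (1995) bounds queries by certificate size times $\log|\mathcal F|$, using majority votes over all consistent hypotheses. Our method accesses $\mathcal F$ only through regression, and it handles mixed strategies, real values and misspecification.

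Several ingredients are borrowed. A three-call recursion whose last call concentrates on disagreements comes from Schapire's (1990) boosting algorithm. Testing a proposed solution and searching again on failure recalls Pearl's (1980) Scout. Our loss is the conditional value at risk (Rockafellar and Uryasev 2000), also called the average top-$k$ loss (Fan et al. 2017). Our lower bounds adapt the hidden-reward constructions of Kearns, Mansour, and Ng (2002) and Krishnamurthy, Agarwal, and Langford (2016).

## 4 Audited Self-Play

**Table 1: Cost of reaching $L_p(\mu)$ error $\epsilon$**, for fixed action sets, constant confidence and no approximation error.

| Method | Condition on $\gamma$ and $\mu$ | Cost |
|---|---|---|
| SM-AZ-$\mu$, by (3) | $\rho_\mu<1$, hence $p>p_\times$ | about $\kappa\epsilon^{-2p}$ searches of unquantified length |
| SM-AZ-Audit (Theorem 2) | none | at most $\kappa\epsilon^{-\max(p,p_*)-o(1)}$ queries |
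| Any learner (Theorem 3a) | even with $\Lambda=(AB)^D$ | at least $\kappa\epsilon^{-\max(p,p_*)+o(1)}$ queries |
| Fixed distribution and depth (Theorem 3b) | even with $\Lambda=(AB)^D$ | at least $\kappa\epsilon^{-\max(p,p_\times)+o(1)}$ searches |

Section 4.1 identifies the frontier errors that matter at a single root. Section 4.2 controls those errors over a batch of roots. Section 4.3 adds regression and gives the end-to-end bounds. All proofs are in the appendix.

### 4.1 Unilateral Frontier Error

The value returned by a search is accurate if the frontier function is accurate where one player follows the search strategy and the other plays uniformly.

**Lemma 1 (Unilateral frontier error).** *Let $(x,y,v)=\mathrm{Search}(s,W)$, and put*

$$U=P_s^{\mathrm u,\mathrm u},\qquad Q=\tfrac12\big(P_s^{x,\mathrm u}+P_s^{\mathrm u,y}\big).$$

*Then $Q\le GU$. Moreover, there is a probability measure $P$ with $P\le2GQ$ and $P\le G^2U$ such that, for every $q\ge1$,*

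$$|v-V^*(s)|\le\varepsilon_{\rm mg}+\gamma^D\|W-V^*\|_{q,P}.$$

Training on $U$ costs a density ratio $G^2$, while training on $Q$ would cost only $2G$. However, $Q$ depends on $W$. Refitting $W$ on $Q$ changes the search strategies, and so changes $Q$.

### 4.2 Audited Search

We break this dependence by using a second function, trained on $Q$, only to *audit* the first. The roots where the two disagree most are then *repaired* with a third function, trained on their entire frontiers. Only a $1/G$ fraction of the roots is repaired, which offsets one factor of $G$.

---

**Algorithm 1: SM-AZ-Audit, $\mathrm{Learn}(\nu,k)$**

*Parameters:* depth $D$, loss exponent $q\ge1$, and sample sizes $n_1,\dots,n_K$ that are positive multiples of $G$. The output is $V_K=\mathrm{Learn}(\mu,K)$.

1. If $k=0$, return the zero function.
2. Draw $n=n_k$ independent roots $s_1,\dots,s_n\sim\nu$ and expand their depth-$D$ trees. Set $U_j=P_{s_j}^{\mathrm u,\mathrm u}$.
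3. **Propose.** Set $\nu_1=\frac1n\sum_jU_j$ and $W_1=\mathrm{Learn}(\nu_1,k-1)$. Compute $(x_j,y_j,v_j)=\mathrm{Search}(s_j,W_1)$ for every $j$.
4. **Audit.** Set $Q_j=\frac12(P_{s_j}^{x_j,\mathrm u}+P_{s_j}^{\mathrm u,y_j})$, $\nu_2=\frac1n\sum_jQ_j$, and $W_2=\mathrm{Learn}(\nu_2,k-1)$. Let $I$ index the $n/G$ largest of the numbers $d_j=\|W_1-W_2\|_{q,Q_j}$.
5. **Repair.** Set $\nu_3=\frac Gn\sum_{j\in I}U_j$ and $W_3=\mathrm{Learn}(\nu_3,k-1)$.
6. For $j\notin I$, set $Y_j=v_j$. For $j\in I$, let $Y_j$ be the value returned by $\mathrm{Search}(s_j,W_3)$.
7. Return a function $V\in\mathcal F$ fitted to $(s_j,Y_j)_{j\le n}$.

---

The measures $\nu_1,\nu_2,\nu_3$ are explicit distributions on stored leaves, so sampling from them requires no queries.

The analysis uses a norm between $L_q$ and $L_\infty$. Call a nonnegative measure $\lambda$ *admissible for $\nu$* if $\lambda\le G^2\nu$ and its total mass is at most one. The *tail norm* is

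$$\|g\|_{[\nu]}=\sup\{\|g\|_{q,\lambda}:\lambda\text{ admissible for }\nu\}.$$

It is the $q$-mean of $|g|$ over the worst $G^{-2}$ fraction of $\nu$. It is a seminorm, it is monotone in $|g|$, and

$$\|g\|_{q,\nu}\le\|g\|_{[\nu]}\le\min\big\{\|g\|_\infty,\;G^{2/q}\|g\|_{q,\nu}\big\}. \tag{4}$$

For a vector $z\in\mathbb R^n$, we write $\|z\|_{[n]}$ for the tail norm under the uniform distribution on indices. Inside $\|\cdot\|_{[n]}$, a function stands for its vector of values at $s_1,\dots,s_n$.

**Lemma 2 (Contraction of audited targets).** *For any roots and any functions $W_1,W_2,W_3:\mathcal S\to[0,1]$ in Steps 3–6, put $e_i=\|W_i-V^*\|_{[\nu_i]}$. Then*

$$\|Y-V^*\|_{[n]}\le\varepsilon_{\rm mg}+\gamma^D(2G)^{1/q}(e_1+2e_2+e_3).$$

### 4.3 Learning the Value

**Training.** We say that the fit in Step 7 has *excess loss at most $\alpha$* if

$$\|V-Y\|_{[n]}\le\|V^*-Y\|_{[n]}+\alpha. \tag{5}$$

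By (4), this holds in each of two cases.

- If $\frac1n\sum_j|V(s_j)-Y_j|^q\le\overline{\mathcal L}$, which is the form of hypothesis used in (3), then $\alpha=(G^2\overline{\mathcal L})^{1/q}$ is valid.
- If $V$ minimizes $\|V-Y\|_{[n]}$ over $\mathcal F$, then $\alpha=\varepsilon_{\rm app}:=\min_{V\in\mathcal F}\|V-V^*\|_\infty$ is valid.

The second case needs neither a small training loss nor closure of $\mathcal F$ under backups.

**Value convergence.** Combining Lemma 2 with a generalization bound for the tail norm gives our counterpart of (3).

**Theorem 1 (End-to-end value bound without coverage).** *Let $\mu$ be any distribution, $1\le p\le q$, $K\ge1$ and $\delta\in(0,1)$. Suppose every search satisfies (2) and every fit satisfies (5). Define*

$$\rho=8\gamma^D(8G)^{1/q},\qquad \ell_k=\kappa\log2+\log(1/\delta)+(K-k+1)\log6.$$

*Then, with probability at least $1-\delta$,*

$$\|V_K-V^*\|_{p,\mu}\le\rho^K+\sum_{k=1}^K\rho^{K-k}\bigg[8\varepsilon_{\rm mg}+4\alpha+\Big(\frac{3G^2\ell_k}{n_k}\Big)^{1/q}\bigg]. \tag{6}$$

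*The algorithm makes at most $DG^2\sum_k3^{K-k}n_k$ queries.*

Whenever $q>p_*$, the factor $\rho$ decays geometrically in $D$. Every discount is therefore covered by a suitable choice of $q$ and $D$. Whenever (3) applies we have $p>p_\times\ge p_*$. We may then take $q=p$, possibly at a larger constant depth, and the statistical rate improves from $n^{-1/(2p)}$ to $n^{-1/p}$.

**Theorem 2 (Query complexity).** *Let $\mu$ be any distribution, $p\ge1$, $\epsilon\in(0,1/3]$, $\delta\in(0,1)$, and $L=\kappa+\log(1/\delta)+1$. Use exact search, and fit by minimizing the empirical tail norm. There are explicit parameters for which*

$$\|V_K-V^*\|_{p,\mu}\le\epsilon+5\varepsilon_{\rm app}$$

*with probability at least $1-\delta$, using at most $3/\epsilon$ regressions. The numbers of queries and of draws from $\mu$ are both at most*

$$N=\begin{cases}O(L\,\epsilon^{-p}),&p>p_*,\\[2pt] L\,\epsilon^{-p_*}\exp\!\big(O(\sqrt{\log(1/\epsilon)})\big),&p\le p_*.\end{cases}$$

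*The implied constants depend only on $\gamma,p,M,c_0$.*

**Consequences.** Because $\mu$ is arbitrary, the theorem applies to the states reached by a partly constructed strategy. Forward training (Ross and Bagnell 2010) then gives an approximate equilibrium.

**Corollary 1 (Approximate Nash equilibrium).** *Suppose $V^*\in\mathcal F$ and $s_0\sim\mu$. With $L\epsilon^{-\max(1,p_*)}\exp(O(\sqrt{\log(1/\epsilon)}))$ queries, one can learn a pair of time-dependent strategies whose NashConv is at most $\epsilon$ with probability at least $1-\delta$. Playing either strategy requires only a depth-one search per move.*

A good strategy prior lowers the exponent further.

**Corollary 2 (Strategy priors).** *Suppose the action sets are fixed and priors $\sigma_i(\cdot\mid s)$ are given. Suppose that, for a known $M>1$, every matrix game defining $(\mathcal TV^*)(s)$ has optimal strategies $\pi_i^*(\cdot\mid s)\le M\sigma_i(\cdot\mid s)$. Then a prior-guided version of Algorithm 1 satisfies Theorem 2 with this $M$. The action counts enter only the implied constants.*

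In turn-taking games, learning attains the exponent of perfectly ordered alpha-beta without being given an ordering.

**Corollary 3 (Turn-taking games).** *Consider an alternating win/loss game tree of depth $H$ with $b\ge2$ moves per position. Suppose the map from positions to winners lies in a known class of size at most $2^\kappa$. Then Algorithm 1 finds the winner at the root with probability at least $1-\delta$, using $L\,b^{H/2}\exp(O_b(\sqrt H))$ queries.*

## 5 Lower Bounds

Throughout this section the action sets are fixed and $M=\max(A,B)\ge2$. A *fixed-distribution learner of depth $D$* draws a total of $n$ roots, independently of the unknown game, and queries only states within $D-1$ steps of those roots. Its searches may be adaptive and its fitting procedure is arbitrary. SM-AZ-$\mu$ is such a learner.

**Theorem 3 (Optimality and the cost of fixed sampling).** *Fix $A,B,\gamma,p$. There are $c,C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\kappa\ge C\log(1/\epsilon)$. For each claim below there is a finite family of games with common, known $f$, $\mu$ and $\mathcal F$, such that $|\mathcal F|\le2^\kappa$, every game has $V^*\in\mathcal F$, and $\Lambda=(AB)^D$ for every $D$. Consider a learner that outputs any function $\widehat V$ satisfying $\|\widehat V-V^*\|_{p,\mu}\le\epsilon$ with probability at least $3/4$ on each game of the family.*

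*(a) Even if it may query arbitrary states, its worst-case number of queries is at least*

$$\frac{c\,\kappa\,\epsilon^{-\max(p,p_*)}}{\log(1/\epsilon)}.$$

*(b) If it is a fixed-distribution learner of depth $D$, then*

$$n\ge\frac{c\,\kappa\,\epsilon^{-\max(p,p_\times)}}{(AB)^D\log(1/\epsilon)}.$$

Theorems 2 and 3(a) identify $\max(p,p_*)$ as the optimal exponent. If $A=B$ and $\gamma\ge A^{-1/p}$, audited self-play has exponent $p_*$, whereas fixed-distribution learners need $2p_*$. This separation persists for every depth $D=o(\log(1/\epsilon))$, which includes the depths used in Theorem 2.

The exponent in (b) is also sharp. When $\Lambda=(AB)^D$, SM-AZ-$\mu$ attains it with exact search and zero training loss, by the following extension of (3).

**Proposition 1 (SM-AZ-$\mu$ without contraction).** *Suppose $\Lambda<\infty$, and let $p_\mu=\log\Lambda/(D\log(1/\gamma))$. Suppose $V_0$ and all $Y_k$ take values in $[0,1]$, and $|Y_k-\mathcal T^DV_k|\le\varepsilon_{\rm mg}$ holds $\mu$-almost everywhere. Suppose that, given the history and $Y_k$, the $n$ roots of iteration $k$ are i.i.d. from $\mu$, and that $V_{k+1}\in\mathcal F$ has empirical $p$-th power loss at most $\overline{\mathcal L}$. Then, with probability at least $1-\delta$,*

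$$\|V_K-V^*\|_{p,\mu}\le\gamma^{DK}+\frac{\varepsilon_{\rm mg}}{1-\gamma^D}+K\Big[2\overline{\mathcal L}+\frac{2(\kappa\log2+\log(K/\delta))}{n}\Big]^{1/\max(p,p_\mu)}.$$

## 6 Conclusion

Audited self-play learns the value of a deterministic zero-sum Markov game by search and regression, with no coverage assumption and with the optimal exponent $\max(p,p_*)$. In the worst case, fixed-distribution training must pay for both players' branching, while adaptive sampling pays for only one.

Our guarantees concern Algorithm 1, which uses resets and fully expanded shallow trees. They do not cover the trajectory-based SM-AZ implemented by Becker and Sunberg. We count queries and regression calls, but not the cost of solving each regression. The constants are large, especially for $\gamma$ near one, and we report no experiments. The upper and lower bounds differ by a logarithm when $p>p_*$, and by $\exp(O(\sqrt{\log(1/\epsilon)}))$ otherwise.

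## AI Use Disclosure

This paper, including its proofs, was written by an AI system.

## Appendix A: Theoretical Results

### A.1 Audited depth-$D$ contraction

**Proof of Lemma 1.** The probability of a length-$D$ history is a product of two factors, one for each player. Each factor is at most $1$. Under uniform play it is at least $1/G$, by (1). Hence, for all strategies $x',y'$,

$$P_s^{x',y'}\le GP_s^{x',\mathrm u}\le G^2U,\qquad P_s^{x',y'}\le GP_s^{\mathrm u,y'}\le G^2U. \tag{7}$$

In particular, $Q\le GU$.

Let $x^*,y^*$ play, at every state, optimal strategies of the matrix game defining $\mathcal TV^*$ there. Telescoping over $D$ steps gives

$$J_{V^*}(x,y^*)\le V^*(s)\le J_{V^*}(x^*,y).$$

By (2),

$$J_W(x^*,y)-\varepsilon_{\rm mg}\le v\le J_W(x,y^*)+\varepsilon_{\rm mg}.$$

Subtracting yields

$$\gamma^D\!\int(W-V^*)\,dP_s^{x^*,y}-\varepsilon_{\rm mg}\;\le\; v-V^*(s)\;\le\;\gamma^D\!\int(W-V^*)\,dP_s^{x,y^*}+\varepsilon_{\rm mg}.$$

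Take $P=P_s^{x,y^*}$ if $v\ge V^*(s)$, and $P=P_s^{x^*,y}$ otherwise. Jensen's inequality gives the error bound. The inequalities $P\le2GQ$ and $P\le G^2U$ follow from (7). ∎

**Proof of Lemma 2.** Put $\beta=\gamma^D(2G)^{1/q}$. Throughout, $w$ denotes an arbitrary admissible weight vector, so that $0\le w_j\le G^2/n$ and $\sum_jw_j\le1$.

*Disagreement outside $I$.* Consider the probability measure $\lambda=\frac Gn\sum_{i\in I}Q_i$. It satisfies $\lambda\le G\nu_2$. Since $Q_i\le GU_i$, it also satisfies $\lambda\le G^2\nu_1$. It is therefore admissible for both $\nu_1$ and $\nu_2$. Because $I$ holds the largest disagreements, every $j\notin I$ has

$$d_j\le\Big(\frac Gn\sum_{i\in I}d_i^q\Big)^{1/q}=\|W_1-W_2\|_{q,\lambda}\le e_1+e_2.$$

*Roots outside $I$.* For all $j$, define $b_j=\|W_2-V^*\|_{q,Q_j}$. For $j\notin I$, Lemma 1 with $P\le2GQ_j$ gives

$$|Y_j-V^*(s_j)|\le\varepsilon_{\rm mg}+\beta\|W_1-V^*\|_{q,Q_j}\le\varepsilon_{\rm mg}+\beta(d_j+b_j).$$

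The measure $\sum_jw_jQ_j$ is admissible for $\nu_2$, so $\sum_jw_jb_j^q\le e_2^q$. Thus $\|b\|_{[n]}\le e_2$.

*Roots in $I$.* For $j\in I$, apply Lemma 1 to $\mathrm{Search}(s_j,W_3)$. It gives a probability measure $P_j\le G^2U_j$ with

$$|Y_j-V^*(s_j)|\le\varepsilon_{\rm mg}+\gamma^Dz_j,\qquad z_j:=\|W_3-V^*\|_{q,P_j}.$$

Set $z_j=0$ for $j\notin I$. We have

$$\frac1G\sum_{j\in I}w_jP_j\le\frac{G^3}{n}\sum_{j\in I}U_j=G^2\nu_3,$$

and the measure on the left has mass at most one. It is admissible for $\nu_3$, so $\sum_jw_jz_j^q\le Ge_3^q$. Thus $\|z\|_{[n]}\le G^{1/q}e_3$.

*Combining the cases.* For every $j$,

$$|Y_j-V^*(s_j)|\le\varepsilon_{\rm mg}+\beta(e_1+e_2)+\beta b_j+\gamma^Dz_j.$$

Taking tail norms and using $\gamma^DG^{1/q}\le\beta$ proves the lemma. ∎

### A.2 Generalization in the tail norm

We use the multiplicative Chernoff bounds in the following form. Let $\widehat m$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $m\le\overline m$. For $\ell>0$,

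$$\Pr(\widehat m>2\overline m)\le e^{-n\overline m/3},\qquad \Pr\big(\widehat m<m/2-\ell/n\big)\le e^{-\ell}. \tag{8}$$

The second inequality follows from $\Pr(\widehat m<m-\sqrt{2m\ell/n})\le e^{-\ell}$ and $\sqrt{2m\ell/n}\le m/2+\ell/n$.

**Lemma 3 (Tail-norm generalization).** *Fix $g:\mathcal S\to[-1,1]$ and $\ell>0$, and draw $s_1,\dots,s_n$ independently from $\nu$. With probability at least $1-2e^{-\ell}$,*

$$\|g\|_{[\nu]}\le4^{1/q}\|g\|_{[n]}+(3G^2\ell/n)^{1/q}.$$

**Proof.** The left side is at most one, so we may assume $n>3G^2\ell$. Before sampling, choose an admissible $\lambda$ with

$$\int|g|^q\,d\lambda\ge\|g\|_{[\nu]}^q-G^2\ell/n.$$

Write $d\lambda=G^2\psi\,d\nu$, where $0\le\psi\le1$ and $\int\psi\,d\nu\le G^{-2}$. Let $m=\int\psi|g|^q\,d\nu$. By (8), with probability at least $1-2e^{-\ell}$,

$$\frac1n\sum_j\psi(s_j)\le\frac2{G^2}\qquad\text{and}\qquad\frac1n\sum_j\psi(s_j)|g(s_j)|^q\ge\frac m2-\frac\ell n.$$

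The first inequality makes the weights $w_j=G^2\psi(s_j)/(2n)$ admissible. The second then gives $\|g\|_{[n]}^q\ge G^2m/4-G^2\ell/(2n)$. Therefore

$$\|g\|_{[\nu]}^q\le G^2m+G^2\ell/n\le4\|g\|_{[n]}^q+3G^2\ell/n.$$

Taking $q$-th roots completes the proof. ∎

### A.3 End-to-end value error

**Proof of Theorem 1.** There are exactly $3^{K-k}$ calls at level $k$, and each expands $n_k$ trees. This gives the query count.

Condition on everything that precedes a given call at level $k\ge1$. Its input $\nu$ is then fixed, and its roots are i.i.d. from $\nu$. Apply Lemma 3 with $\ell=\ell_k$ to $V-V^*$, for every $V\in\mathcal F$. By a union bound over functions and calls, the probability that any of these inequalities fails is at most

$$\sum_{k=1}^K3^{K-k}\,2^{\kappa+1}e^{-\ell_k}\le2\delta\sum_{j\ge0}3^j6^{-j-1}<\delta.$$

These inequalities do not involve the targets, so the dependence of the targets on the sampled roots is harmless. We work on the event that they all hold.

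Let $E_k$ be the maximum of $\|V-V^*\|_{[\nu]}$ over calls at level $k$, where $\nu$ is the input of the call and $V$ its output. Then $E_0\le1$. For a call at level $k\ge1$, the triangle inequality, (5) and Lemma 2 give

$$\|V-V^*\|_{[n]}\le2\|Y-V^*\|_{[n]}+\alpha\le2\varepsilon_{\rm mg}+\alpha+8\gamma^D(2G)^{1/q}E_{k-1}.$$

Lemma 3 now yields

$$E_k\le\rho E_{k-1}+8\varepsilon_{\rm mg}+4\alpha+(3G^2\ell_k/n_k)^{1/q}.$$

By (4) and $p\le q$, we have $\|V_K-V^*\|_{p,\mu}\le E_K$. Unrolling the recursion proves (6). ∎

**Proof of Theorem 2.** Take any $q\ge p$ with $q>p_*$, and set

$$D=\bigg\lceil\frac{q\log(1024c_0)}{(q-p_*)\log(1/\gamma)}\bigg\rceil,\qquad K=\lceil\log_8(2/\epsilon)\rceil.$$

Since $G\le2c_0M^D$ and $M=\gamma^{-p_*}$,

$$\rho\le128c_0\,\gamma^{D(1-p_*/q)}\le1/8.$$

For $0\le j<K$, let $n_{K-j}$ be the least multiple of $G$ that is at least

$$3G^2\ell_{K-j}\,(4/\epsilon)^q\,4^{-j}.$$

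The statistical term at level $K-j$ is then at most $4^j\epsilon/4$. With $\varepsilon_{\rm mg}=0$ and $\alpha=\varepsilon_{\rm app}$, the right side of (6) is at most

$$\frac\epsilon2+\frac\epsilon4\sum_{j\ge0}2^{-j}+\frac{32}{7}\varepsilon_{\rm app}\le\epsilon+5\varepsilon_{\rm app}.$$

We have $3^K\le6/\epsilon$, so the number of regressions is $(3^K-1)/2\le3/\epsilon$. Since $\ell_{K-j}\le L+2(j+1)$, the total number of roots is

$$\sum_{j<K}3^jn_{K-j}\le3G^2(4/\epsilon)^q(4L+32)+3G/\epsilon\le110\,G^2L\,(4/\epsilon)^q.$$

Each root costs at most $DG^2$ queries and at most one draw from $\mu$. Hence we may take

$$N=110\,DG^4L\,(4/\epsilon)^q. \tag{9}$$

If $p>p_*$, choose $q=p$. Then $D$ and $G$ do not depend on $\epsilon$, and (9) is $O(L\epsilon^{-p})$.

If $p\le p_*$, put $t=\sqrt{\log(1/\epsilon)}\ge1$ and choose $q=p_*+1/t$. Then $D=O(t)$, $DG^4=e^{O(t)}$, and $(4/\epsilon)^q\le4^{p_*+1}\epsilon^{-p_*}e^{t}$. Substituting into (9) gives the second bound. ∎

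### A.4 Equilibria, priors and turn-taking games

**Proof of Corollary 1.** Put $\bar p=\max(1,p_*)$, so that $\gamma M^{1/\bar p}\le1$. Let $H$ be the least integer with $\gamma^H\le\epsilon/4$, and let $\epsilon'=\epsilon/(8Hc_0^2M)$. We construct Player 1's decision rules $x_0,\dots,x_{H-1}$ in order. Play from time $H$ onward is arbitrary.

Let $\mu_t$ be the law of $s_{t+1}$ when $s_0\sim\mu$, Player 2 plays uniformly throughout, and Player 1 follows $x_0,\dots,x_{t-1}$ and then takes one uniform action. A draw from $\mu_t$ costs at most $H$ queries. Use Theorem 2, with failure probability $\delta/(2H)$, to obtain $V^{(t)}$ with

$$\|V^{(t)}-V^*\|_{\bar p,\mu_t}\le\epsilon'.$$

Let $x_t(s)$ be a maximin strategy of the matrix game defining $(\mathcal TV^{(t)})(s)$.

Define $z_t(s)=\max_{a^1,a^2}|V^{(t)}-V^*|(f(s,a^1,a^2))$. The matrices defining $(\mathcal TV^{(t)})(s)$ and $(\mathcal TV^*)(s)$ differ entrywise by at most $\gamma z_t(s)$. So, against any action of Player 2,

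$$\mathbb E_{x_t(s)}[r+\gamma V^*(s')]\ge V^*(s)-2\gamma z_t(s).$$

Telescoping shows that, against any opposing strategy, Player 1 earns at least

$$\int V^*d\mu-\gamma^H-2\sum_{t<H}\gamma^{t+1}\,\mathbb E\,z_t(s_t).$$

Consider the successor of $s_t$ that attains $z_t(s_t)$. Its law is obtained from the process defining $\mu_t$ by replacing $t+1$ uniform choices of Player 2 and one uniform choice of Player 1. By (1), this law is at most $c_0^2M^{t+2}\mu_t$. Hence

$$\gamma^{t+1}\,\mathbb E\,z_t(s_t)\le\gamma^{t+1}(c_0^2M^{t+2})^{1/\bar p}\epsilon'\le c_0^2M\epsilon'.$$

Player 1 therefore guarantees at least $\int V^*d\mu-\epsilon/2$. The symmetric construction lets Player 2 concede at most $\int V^*d\mu+\epsilon/2$, so NashConv is at most $\epsilon$. Since $H=O(\log(1/\epsilon))$, all additional factors in the query count are polylogarithmic in $1/\epsilon$. ∎

**Proof of Corollary 2.** In Algorithm 1, replace uniform play by the priors and take $G=\lceil M^D\rceil$. Restrict Search to strategies bounded by $M\sigma_i$ at every node. These constraints define nonempty polytopes, so backward induction finds an exact saddle point of the restricted game.

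For a restricted strategy, a player's factor in the probability of a history is at most $G$ times the corresponding factor of the prior. Thus (7) holds for restricted strategies. By assumption, $x^*$ and $y^*$ can be chosen restricted, and they are the only deviations used in the proof of Lemma 1. That lemma therefore still holds.

The error analysis for Lemma 2 and Theorems 1 and 2 uses the search only through Lemma 1. Each tree now costs at most $D(AB)^D$ queries. This is a constant when $p>p_*$, and is $\exp(O(\sqrt{\log(1/\epsilon)}))$ otherwise. ∎

**Proof of Corollary 3.** Set $\gamma=b^{-1/2}$ and $M=c_0=\sqrt b$, so that $p_*=1$. Make each terminal position absorbing, with a single action for each player. Give it reward $1-\gamma$ per step if Player 1 has won, and set all other rewards to zero.

A position at depth $d$ then has value $\gamma^{H-d}$ if Player 1 wins from it, and value $0$ otherwise. Rescaling the given class in the same way produces a class $\mathcal F$ containing $V^*$. Apply Theorem 2 with $p=1$, $\epsilon=\gamma^H/3$, and $\mu$ concentrated at the root. Thresholding the output at $\gamma^H/2$ identifies the winner. ∎

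### A.5 Lower bounds

**Proof of Theorem 3.** Exchanging the players and replacing $r$ by $1-\gamma-r$ replaces $V^*$ by $1-V^*$. We may therefore assume $A\ge B$. The positive integers $m,J,H$ are chosen at the end.

*The games.* A state is a tuple

$$(g,j,t,\xi,\zeta)\in[m]\times[J]\times\mathbb Z_H\times\mathbb Z_A^H\times\mathbb Z_B^H,$$

where vector coordinates are indexed by $\mathbb Z_H$. We call $g$ the group and $(g,j)$ the component. The joint action $(a^1,a^2)\in\mathbb Z_A\times\mathbb Z_B$ adds $a^1$ to $\xi_t$, adds $a^2$ to $\zeta_t$, and advances $t$ by one.

Let $\mu$ be uniform. Every joint action permutes the states, so every $h_\tau$ equals one and $\Lambda=(AB)^D$.

Each group has an independent, uniformly random parameter

$$(z^g,j^g,\xi^g,\zeta^g)\in\{0,1\}\times[J]\times\mathbb Z_A^H\times\mathbb Z_B^H.$$

A state in group $g$ is *marked* if $(j,\xi,\zeta)=(j^g,\xi^g,\zeta^g)$. The reward is $1-\gamma$ if either of the following holds, and is zero otherwise:

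- $\zeta_t+a^2\ne\zeta^g_t$;
- the state is marked and $z^g=1$.

Let $\mathcal F$ consist of the value functions of all these games. Then $\log_2|\mathcal F|\le m\log_2(2J(AB)^H)$.

If $z^g=0$, Player 2 avoids all payments by playing $a^2=\zeta_t^g-\zeta_t$. So $V^*=0$ on group $g$.

If $z^g=1$, let Player 1 play $a^1=\xi_t^g-\xi_t$ from any state of component $(g,j^g)$. Either Player 2 pays during the first $H$ steps, or the state after $H$ steps is marked. So $V^*\ge\Delta:=(1-\gamma)\gamma^H$ on that component.

*Few hits imply large error.* Say that group $g$ is *hit* if one of its marked states is queried. Suppose that the expected number of hit groups is at most $m/4$.

Set $\hat z^g=1$ if $\widehat V\ge\Delta/2$ on at least half of component $(g,j^g)$, and $\hat z^g=0$ otherwise. If $g$ is not hit, flipping $z^g$ leaves the entire run unchanged. Hence

$$\Pr(\hat z^g\ne z^g)\ge\tfrac12\Pr(g\text{ is not hit}).$$

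The number of groups with $\hat z^g\ne z^g$ is at most $m$ and has mean at least $3m/8$. It therefore exceeds $m/8$ with probability at least $2/7$.

Each such group has error at least $\Delta/2$ on a set of measure at least $1/(2mJ)$. Averaging over the parameters shows that, for some game in the family,

$$\Pr\Big(\|\widehat V-V^*\|_{p,\mu}>\tfrac\Delta2(16J)^{-1/p}\Big)\ge\tfrac27>\tfrac14. \tag{10}$$

*Hits by an arbitrary learner.* Put $S=JA^H$, and suppose the learner makes at most $mS/64$ queries. Fix $g$, and compare the actual run with the run in which $z^g$ is set to zero. The latter is independent of $(j^g,\xi^g)$. The two runs issue the same queries up to and including the first marked query in group $g$.

It follows that the first $\lfloor S/8\rfloor$ queries to group $g$ contain a hit with probability at most $1/8$. At most $m/8$ groups receive more than $S/8$ queries. The expected number of hit groups is thus at most $m/4$, and (10) holds.

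*Hits by a fixed-distribution learner.* The set of states within $D-1$ steps of the roots has at most $n(AB)^D$ elements and is independent of the parameters. Each of its elements is marked with probability $1/(J(AB)^H)$. Hence (10) holds whenever

$$n\le mJ(AB)^{H-D}/4.$$

*Choice of parameters.* For sufficiently small $\epsilon$, each of the following choices gives positive integers with $\frac\Delta2(16J)^{-1/p}\ge\epsilon$.

1. Take $J=1$, and let $H$ be the largest integer with $(1-\gamma)\gamma^H\ge32\epsilon$. Then $A^H=\Omega(\epsilon^{-p_*})$ and $(AB)^H=\Omega(\epsilon^{-p_\times})$.
2. Take $H=1$ and $J=\lfloor(\Delta/(2\epsilon))^p/16\rfloor$. Then $J=\Omega(\epsilon^{-p})$.

In either case set $m=\lfloor\kappa/\log_2(2J(AB)^H)\rfloor$, so that $|\mathcal F|\le2^\kappa$. For $C$ large enough, $m\ge1$ and $m=\Omega(\kappa/\log(1/\epsilon))$.

A successful learner must exceed the budget $mJA^H/64$ in (a), and the budget $mJ(AB)^{H-D}/4$ in (b). For each claim, using the choice with the larger exponent gives the stated bound. ∎

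### A.6 Fixed-distribution value error

**Proof of Proposition 1.** Put $g_k=|V_{k+1}-Y_k|$. Apply the second inequality in (8) to $|V-Y_k|^p$ for every $V\in\mathcal F$ and every $k<K$. With probability at least $1-\delta$, for all $k$,

$$\|g_k\|_{p,\mu}^p\le\eta:=2\overline{\mathcal L}+2(\kappa\log2+\log(K/\delta))/n.$$

For $g\ge0$, let $(\mathcal Mg)(s)$ be the maximum of $g$ over the depth-$D$ successors of $s$. This operator is monotone, subadditive and positively homogeneous. It preserves almost-everywhere inequalities because the densities $h_\tau$ exist. Bounding the maximum of the $p$-th powers by their sum, as Becker and Sunberg do, gives

$$\|\mathcal Mg\|_{p,\mu}^p\le\Lambda\|g\|_{p,\mu}^p.$$

The value of a matrix game is $1$-Lipschitz in the entrywise maximum norm. Therefore, almost everywhere,

$$|V_{k+1}-V^*|\le g_k+\varepsilon_{\rm mg}+\gamma^D\mathcal M|V_k-V^*|.$$

We unroll this inequality before taking norms:

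$$|V_K-V^*|\le\gamma^{DK}+\frac{\varepsilon_{\rm mg}}{1-\gamma^D}+\sum_{j<K}\gamma^{Dj}\mathcal M^jg_{K-1-j}.$$

Let $p'=\max(p,p_\mu)$. Since $g_k\le1$ and $p'\ge p$,

$$\|\mathcal M^jg_k\|_{p,\mu}\le\min\{1,\Lambda^j\eta\}^{1/p}\le(\Lambda^j\eta)^{1/p'}.$$

Finally, $\gamma^D\Lambda^{1/p'}\le1$ by the definition of $p_\mu$. Each of the $K$ summands thus has norm at most $\eta^{1/p'}$, which proves the claim. ∎
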